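# Triply Exponential Complexity of Riemannian Gradient Descent on Simplicial Product Spaces: Matching Bounds for the Hadamard Reparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hadamard map turns a problem on a product of simplices into one on a product of spheres. Kumar, Rahman, Srivastava and Absil proved that it preserves weak second-order Karush–Kuhn–Tucker (KKT) points, and observed that Riemannian Gradient Descent (RGD) on the spheres beats Projected Gradient Descent (PGD) in their experiments. We determine how far this can be turned into a convergence guarantee. We construct sparse quadratic programs on $L$ simplices on which randomly initialized RGD, with the standard inverse-Lipschitz step size, needs $2^{2^{2^{\Omega(L)}}}$ iterations to bring the KKT residual below a fixed constant. Every step passes the Armijo test, and PGD needs only $O(L)$ iterations. We prove a matching upper bound for objectives of bounded degree that are affine in each block. Reducing the step by any constant factor lowers the upper bound to doubly exponential, for all polynomials of bounded degree.

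## 1 Introduction

Many problems in tensor decomposition and shape analysis take the form

$$\min_{v\in\mathcal F_{\rm simplex}} f(v),\qquad \mathcal F_{\rm simplex}=\Delta^{n_1}\times\dots\times\Delta^{n_L},\tag{$P_{\rm simplex}$}$$

where $\Delta^n=\{x\in\mathbb R^n: x\ge0,\ \mathbf 1^Tx=1\}$ and $n_l\ge2$. Substituting $v=\theta\odot\theta$ removes the inequalities:

$$\min_{\theta\in\mathcal F_{\rm smooth}}F(\theta):=f(\theta\odot\theta),\qquad \mathcal F_{\rm smooth}=\mathbb S^{n_1-1}\times\dots\times\mathbb S^{n_L-1}.\tag{$P_{\rm smooth}$}$$

Extending Li et al. [2], Kumar et al. [1] showed that the second-order KKT points of $(P_{\rm smooth})$ are exactly the preimages of the weak second-order KKT points of $(P_{\rm simplex})$; see also [3,4]. Gradient descent with small steps almost never converges to a strict saddle [5], and RGD outperforms PGD in the experiments of [1]. One might therefore hope for a reasonable bound on the time RGD needs to find an approximate first-order KKT point of $(P_{\rm simplex})$.

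Several lower bounds are known for related methods. Gradient descent can need exponential time to pass a sequence of strict saddles [6]. Mirror descent can stall arbitrarily long from a start close to the boundary [7]. Softmax policy gradient can need time doubly exponential in the effective horizon [8].

The closest work is that of Anagnostides et al. [9]. In $m\times m$ potential games, they show that multiplicative weights can need $2^{\Omega(m\log m)}$ iterations for accuracy $1/\mathrm{poly}(m)$. For fictitious play with $L$ binary players and a payoff table of exponential size, they obtain $2^{\Omega(2^L)}$ iterations for accuracy $2^{-L}$.

**Contributions:** Let $\Lambda$ be the Lipschitz constant of the Riemannian gradient of $F$.

- We show that RGD with step $1/\Lambda$ can need **triply exponential** time in $L$ (Theorem 5.1). The objective is a quadratic of polynomial bit size, the accuracy is constant, and the initialization is uniformly random. The bound applies to Algorithm 1 of [1].
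- We prove a matching upper bound for objectives of bounded degree that are affine in each block. For steps at most $(1-\kappa)/\Lambda$, we prove a doubly exponential upper bound for all polynomials of bounded degree (Theorem 5.3).
- We show that PGD reaches the same accuracy on our instances in $O(L)$ iterations (Section 6).

As in [9], we make the iterates follow a long path of single-block improvements. Our path comes from the Max-Cut construction of Michel and Scott [10]; counters were embedded in continuous descent dynamics earlier in [11]. Two further devices give our result. The first exploits the fact that the RGD update factor can vanish, and roughly squares the elapsed time exponentially often. The second keeps a multiplier below a negative constant throughout, although each improvement is tiny.

## 2 RGD on $(P_{\rm smooth})$

Let $N=\sum_l n_l$. Define multiplier estimates and a KKT residual by

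$$\beta_l^i(v)=\frac{\partial f}{\partial v_l^i}(v)-v_l^T\nabla_{v_l}f(v),\qquad \operatorname{gap}(v)=\max_{l,i}\,\bigl(-\beta_l^i(v)\bigr).$$

Since $v_l^T\beta_l=0$, the gap is nonnegative. It vanishes exactly at the first-order KKT points of $(P_{\rm simplex})$.

The Riemannian gradient $G$ of $F$ has blocks $G_l=2\theta_l\odot\beta_l$. Let $\Lambda(f)$ be the maximum operator norm of the Riemannian Hessian of $F$. A step of size $\alpha$ on $f$ is a step of size $1$ on $\alpha f$, so **we fix the step size to $1$**. The standard step $1/\Lambda$ then corresponds to $\Lambda(f)=1$. With the retraction used in [1], RGD reads

$$\theta_l^+=\frac{\theta_l-G_l}{\|\theta_l-G_l\|},\qquad (v_l^i)^+=v_l^i\,\frac{(1-2\beta_l^i)^2}{1+\|G_l\|^2}.\tag{1}$$

We write $v(t)$ for the $t$-th iterate. All times are integers, and logarithms are natural.

**Lemma 2.1.** *Suppose $\Lambda(f)\le1$. Then $|2\beta_l^i|\le\Lambda(f)$ and $\|G_l\|\le1$. There is a geodesic from $\theta$ to $\theta^+$ along which block $l$ moves a distance at most $\|G_l\|$, and*
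$$F(\theta^+)\le F(\theta)-\tfrac49\|G\|^2.\tag{2}$$

*Proof.* By symmetry assume $\theta_l^i\ge0$. Write $\theta_l=e_i\sin\xi+y\cos\xi$ with $y\perp e_i$ a unit vector and $\xi\in[0,\pi/2]$. Since $F$ is even in $\xi$, we have $|\partial_\xi F|\le\Lambda(f)\xi$. Hence
$$|G_l^i|=\cos\xi\,|\partial_\xi F|\le\Lambda(f)\sin\xi.$$
This bounds $|2\beta_l^i|$ when $v_l^i>0$, and everywhere by continuity. It follows that $\|G_l\|\le1$.

Block $l$ moves along a great circle by the angle $\arctan\|G_l\|\in[\frac23\|G_l\|,\|G_l\|]$. Taylor's theorem gives
$$F(\theta^+)-F(\theta)\le-\tfrac12\|G\|^2+\tfrac12\sum_l\bigl(\|G_l\|-\arctan\|G_l\|\bigr)^2\le-\tfrac49\|G\|^2.\qquad\square$$

## 3 KKT Analysis on Products of Segments

Our instances have $n_l=2$. We call each block $u$ a *spin* and write
$$v_u=(x_u,\bar x_u),\qquad s_u=x_u-\bar x_u=\tanh z_u.$$
For $\sigma=\pm1$, the *depth of $u$ on side $\sigma$* is $\sigma z_u$. Depth at least $D$ implies $1-\sigma s_u\le2e^{-2D}$. We take

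$$f=-\tfrac14\Phi,\qquad \Phi(s)=\sum_uJ_us_u+\sum_{u<u'}J_{uu'}s_us_{u'},\qquad h_u=\frac{\partial\Phi}{\partial s_u}.$$

We call $h_u$ the *field* of $u$. It does not depend on $s_u$. The *row sum* of $u$ is $|J_u|+\sum_{u'\ne u}|J_{uu'}|$, and $\Phi$ is *admissible* if all row sums are at most $1$. A direct computation gives $\beta_u=\frac12(-h_u\bar x_u,\ h_ux_u)$. Therefore

$$\operatorname{gap}(v)\ge-\tfrac12h_ux_u,\qquad z_u^+-z_u=\log\frac{1+h_u\bar x_u}{1-h_ux_u}.\tag{3}$$

**Lemma 3.1.** *If $\Phi$ is admissible, then $\Lambda(f)\le1$. Equality holds if $|h_u|=1$ for some $u$ at some vertex.*

*Proof.* Use angles with $s_u=\cos2\xi_u$. The Hessian of $F$ has diagonal entries $h_us_u$ and off-diagonal entries $-J_{uu'}\sin2\xi_u\sin2\xi_{u'}$. Since $|\cos a\cos b|+|\sin a\sin b|\le1$, its absolute row sums are at most $1$. The diagonal entries give the equality case. $\square$

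**Lemma 3.2.** *Let $\Phi$ be admissible, fix a spin, and let $\sigma$ be the sign of its field $h$. Its movement $\Delta=\sigma(z^+-z)$ satisfies:*

- *(a) $|h|/2\le\Delta\le-\log(1-|h|)$.*
- *(b) $\Delta\le2|h|$ if $|h|\le\frac12$ or $\sigma z\le0$.*
- *(c) $\Delta\ge D$ if $\sigma z\ge D\ge2$ and $|h|\ge1-2e^{-2D}$.*

*In particular, if $z\ge0$ and $h\ge a-b$ with $a,b\ge0$, then*
$$z^+-z\ge a/2-2b.\tag{4}$$

*Proof.* By symmetry let $h\ge0$. Then $\Delta=\log\bigl(1+h/(1-hx)\bigr)$, which gives (a) and (b). For (c),
$$\Delta\ge-\log(1-h+\bar x)\ge2D-\log3\ge D.$$
Inequality (4) follows from (a) when $h\ge0$ and from (b) when $h<0$. $\square$

We use (a) and (b) without further mention. Part (c) is what distinguishes RGD from multiplicative weights: a spin can gain an unbounded amount of depth in one step, but it loses positive depth at rate at most $2$.

## 4 Construction of the Hard Instance

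### 4.1 The counter

Fix $n\ge1$. The following is the construction of Michel and Scott [10], with their bottom edge subdivided. We define a quadratic $\Psi$ on $8n+5$ *counter spins* by listing its coefficients.

- Level $0$ is a path $a_0,r_1,r_2,r_3,o_0$ with couplings $7,6,5,4$. We call $r_1,r_2,r_3$ the *ring spins*.
- Level $j\in\{1,\dots,n\}$ is a path $a_j,b_j^1,c_j^1,b_j^2,c_j^2,b_j^3,c_j^3,o_j$ with couplings $8^j\cdot(7,5,5,3,3,1,1)$.
- Spin $b_j^i$ is coupled to $a_{j-1}$ by $(-1)^{i-1}8^j$. Spin $c_j^i$ is coupled to $o_{j-1}$ by $(-1)^{i-1}$.
- The only linear term is $-8^{n+1}s_{a_n}$.

All row sums of $\Psi$ are at most $15\cdot8^n$. At a vertex, call a spin *unhappy* if its sign differs from that of its field. Define the words
$$W_0=a_0r_1r_2r_3o_0,\qquad W_j=a_j\,b_j^1W_{j-1}c_j^1\,b_j^2W_{j-1}c_j^2\,b_j^3W_{j-1}c_j^3\,o_j.$$
Write $W_n=u_1u_2\cdots$. Let $\sigma^0$ be the all-plus vertex, and obtain $\sigma^k$ from $\sigma^{k-1}$ by flipping $u_k$.

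**Lemma 4.1.** *The fields of $\Psi$ at vertices are nonzero integers. The only unhappy spin at $\sigma^{k-1}$ is $u_k$, and there is none at the final vertex.*

*Proof.* Comparing weights gives the following rules, none of which allows a zero field.

- The field of $b_j^i$, $o_j$ or $r_i$ has the sign of its predecessor on the path.
- The field of $a_{j-1}$ has the sign of $s_{b_j^1}-s_{b_j^2}+s_{b_j^3}$. The field of $a_n$ is negative.
- The field of $c_j^i$ has the sign of its two path neighbors if they agree, and the sign of $(-1)^{i-1}s_{o_{j-1}}$ otherwise.

Suppose levels $0,\dots,j$ all have one sign and $a_j$ is unhappy. We claim that, within these levels, $W_j$ lists the unique unhappy spin at each stage, reverses all signs, and leaves no spin unhappy. This is clear for $j=0$.

For $j\ge1$, the flip of $a_j$ makes only $b_j^1$ unhappy. Each flip of a $b_j^i$ reverses the field of $a_{j-1}$, and so starts $W_{j-1}$. Spin $c_j^i$ stays happy until $o_{j-1}$ flips, which is the last letter of $W_{j-1}$. Then $c_j^i$ and its successor flip in turn. This proves the claim by induction. $\square$

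The word $W_n$ contains $3^n$ runs $r_1r_2r_3$. At most $4n$ letters precede the first run or separate consecutive runs.

### 4.2 The objective

Set
$$\rho=2^{-3n-20},\quad\gamma=\rho^3,\quad\omega=\rho^4,\quad\lambda=\rho^{120n},\quad T=\lambda^{-2},\quad t_0=500T,$$
and $K=(1-13\gamma-\lambda)/2$. We scale the counter down and couple the ring spins strongly:
$$\Phi^0=\gamma\Psi+K(s_{r_1}s_{r_2}+s_{r_2}s_{r_3}-s_{r_1}s_{r_3}).$$

Along the path, the ring has signs $\pm(+,+,+)$, $\pm(-,+,+)$ or $\pm(-,-,+)$. In these three cases the new term adds $2K$ to $s_uh_u$ for $u=r_2$, $r_3$ and $r_1$, respectively. It leaves all other fields unchanged. Hence $\Phi^0$ has the following properties at each $\sigma^k$.

- The unhappy spin is that of Lemma 4.1, and all fields have modulus at least $\gamma$.
- An unhappy ring spin has a field of modulus exactly $\gamma$.
- If $r_i$ is the next ring spin to flip, then $r_{i+1}$ has $s_uh_u\ge2K$. Ring indices are read modulo $3$.

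We add fifteen spins.

- Two *timers* $A,B$ reset the counter from a random start and then release it.
- A *damper* $E$ limits the depth that $r_1$ can gain.
- For each $i\in\{2,3\}$ and $\varsigma=\pm1$, a *watcher* $Y$ has two *followers* $X$. We call $r_i$ their *leader*. The watchers will keep the gap large.

The full function is
$$\begin{aligned}\Phi_n={}&\Phi^0+\lambda s_Es_{r_1}-\frac{s_A}{T}-\frac\rho2s_B-2\rho\,x_A\bar x_B-2\rho^2x_B{\sum_u}'\bar x_u\\&+\sum_{Y}\Bigl(s_Y+\sum_{X\text{ of }Y}\bigl(\varsigma\omega s_{r_i}s_X-8\omega x_B\bar x_X+\tfrac32\bar x_Y\bar x_X\bigr)\Bigr).\end{aligned}$$
Here $\sum'$ ranges over the counter spins outside the ring, each of which receives the extra field $\rho^2x_B$. The new spins have fields
$$\begin{aligned}
h_A&=-1/T-\rho\bar x_B,& h_B&=\rho(x_A-\tfrac12)-e,\quad 0\le e\le\rho/8,\\
h_X&=\varsigma\omega s_{r_i}+4\omega x_B-\tfrac34\bar x_Y,\quad& h_Y&=1-\tfrac34\textstyle\sum_{X\text{ of }Y}\bar x_X,
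\end{aligned}$$
and $h_E=\lambda s_{r_1}$.

The row sums of $r_1$ and of the watchers equal $1$. All others are at most $1-\gamma$. Thus $\Phi_n$ is admissible, and Lemma 3.1 gives $\Lambda(f)=1$.

Call a start *good* if $z_u(0)\in[10,11]$ for the fifteen new spins and the five spins of level $0$, and $|z_u(0)|\le1/\gamma$ for the other $8n$ spins. We assume a good start for the rest of this section.

### 4.3 The reset

**Lemma 4.2.**

- *(a) $x_B(t)\le\rho^2$ for $t\ge t_0$.*
- *(b) Every counter spin has $z_u(t_0)\ge\gamma t_0/2$.*
- *(c) Every watcher has $z_Y(t)\ge10+t/4$ for $t\le T$, and $z_Y(T)\ge\omega T^2/2$.*

*Proof.* (a) As long as $z_A\ge1$, we have $h_B\ge\rho/4$, so $z_B(t)\ge10+\rho t/8$. The sum of $2\rho\bar x_B$ over these times is below $1$, so $z_A(t)\ge9-2t/T$. By induction both bounds hold for $t\le T$. In particular, $x_B\ge3/4$ on $[0,T]$.

At all times $z_A(t)\le11-t/(2T)$. Hence $h_B\le-\rho/4$ for $t\ge26T$. Since $h_B\le\rho/2$ always, $z_B(26T)\le27\rho T$. For $t\ge t_0$ this gives
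$$z_B(t)\le27\rho T-\rho(t-26T)/8\le-\rho t/16,$$
which implies (a).

(b) The field from $\gamma\Psi$ has modulus at most $\rho^2/60000$. A counter spin outside the ring therefore gains at least $\rho^2/4$ per step before time $T$, and loses at most $\rho^2T/60$ in total on $[T,t_0]$. Thus $z_u\ge\rho^2T/8\ge\gamma t_0/2$ on $[T,t_0]$. In particular, $z_{a_0},z_{o_0}\ge10$ on $[0,t_0]$.

For the ring, we claim that on $[0,t_0]$,
$$z_{r_2}(t)\ge10+t/4,\qquad z_{r_1}(t),z_{r_3}(t)\ge9+\gamma t/2.$$
While these bounds hold, $h_{r_2}\ge\frac12$ and $h_{r_1},h_{r_3}\ge\gamma-\bar x_{r_2}$. The claim follows by induction from (4) and $\sum_{t\ge0}2e^{-20-t/2}<1$.

(c) On $[0,T]$ we have $h_X\ge2\omega-\bar x_Y$. The same induction gives $z_Y(t)\ge10+t/4$ and $z_X(t)\ge9+\omega t$. By Lemma 3.2(c), $Y$ then gains at least $9+\omega t$ at step $t$. Summing over $t<T$ proves (c). $\square$

### 4.4 Following the counter

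Put $Z=1/\gamma$ and $w=9/\gamma^2$. Let $t_k$ be the first time after $t_{k-1}$ at which $u_k$ has depth at least $Z$ on its new side. *Phase $k$* is the interval $[t_{k-1},t_k]$. Within it, depths of counter spins refer to the sides $\sigma^{k-1}$.

Let $\tau_0=t_0$. Let $\tau_m$ be the end of the $m$-th phase in which a ring spin flips, for $1\le m\le M:=3^{n+1}$. That phase flips $r_m$.

**Lemma 4.3.** *All $t_k$ are finite, and the following hold.*

- *(a) In phase $k$, all counter spins other than $u_k$ have depth at least $Z$. So does $u_k$ until time $t_k-w$.*
- *(b) In phase $k$, spin $u_k$ loses depth at least $\gamma/4$ per step, and at most $4\gamma$ per step if it is a ring spin. Every other counter spin gains at least $\gamma/4$ per step, except that $u_{k+1}$ may instead lose up to $2$ in each of the last $w$ steps.*
- *(c) $\tau_{m+1}\ge\tau_m/\rho$ for $1\le m<M$.*

*Proof.* Let $D_k$ be the depth of $u_k$ at time $t_{k-1}$. Call phase $k$ *regular* if all counter spins begin it with depth at least $Z$, and $D_k\ge\gamma^{-4}$.

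*One regular phase.* By Lemma 4.2(a), the terms of $\Phi_n-\Phi^0$ change the field of any counter spin by at most $\gamma/4$. Rounding counter spins of depth at least $Z$ to their signs changes it by at most $2e^{-2Z}\le\gamma/4$.

Consequently, as long as the counter spins other than $u_k$ have depth at least $Z$, their fields and that of $u_k$ are within $\gamma/2$ of a convex combination of the fields of $\Phi^0$ at $\sigma^{k-1}$ and $\sigma^k$. While $u_k$ also has depth at least $Z$, they are within $\gamma/2$ of the fields at $\sigma^{k-1}$.

This gives the rates in (b) for $u_k$, which moreover moves by at most $1$ per step. It also gives them for all spins other than $u_k,u_{k+1}$, since these are happy at both vertices.

Spin $u_k$ keeps depth at least $Z$ for at least $D_k/2$ steps. During these steps $u_{k+1}$ gains at least $\gamma D_k/8$. Once the depth of $u_k$ falls below $Z$, the phase ends within $8Z/\gamma<w$ steps. In those steps $u_{k+1}$ loses at most $2w\le\gamma D_k/16$. So no counter spin other than $u_k$ drops below depth $Z$. This proves (a) and (b) for a regular phase, together with
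$$D_{k+1}\ge\gamma D_k/16\ge\rho^4D_k.\tag{5}$$

*All phases are regular.* By Lemma 4.2(b), $D_1\ge\gamma t_0/2$. We show that if all earlier phases are regular, then a ring phase has $D_k\ge\gamma t_0/4$. At most $4n$ other phases occur in a row, and $\rho^{16n}\gamma t_0/4\ge\gamma^{-4}$. Hence (5) then completes the induction.

In the first ring phase, $r_1$ starts with depth at least $\gamma t_0/2-2w\ge\gamma t_0/4$. By (b), $\tau_1-\tau_0\ge t_0/16$.

Now suppose $\tau_m-\tau_{m-1}\ge t_0/16$. On $[\tau_{m-1},\tau_m-w]$, spin $r_{m+1}$ is held by a field of modulus at least $2K-\gamma/2\ge\frac12$. It therefore starts its own phase with depth at least
$$(\tau_m-\tau_{m-1})/4-3w\ge(\tau_m-\tau_{m-1})/8\ge\gamma t_0/4.$$
By (b),
$$\tau_{m+1}-\tau_m\ge\frac{\tau_m-\tau_{m-1}}{32\gamma}.$$
This closes the induction. It also gives $\tau_m-\tau_{m-1}\ge\tau_m/17$ for all $m\ge1$, and hence (c). $\square$

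The next lemma shows that each run of the ring squares the elapsed time, up to factors depending only on $n$.

**Lemma 4.4.** *We have*
$$\tau_{m+1}\ge\lambda\tau_m^2\qquad(m=3,6,\dots,M-3),\tag{6}$$
$$\tau_{m+3}\le\rho^{10}\tau_m^2\qquad(0\le m\le M-3).\tag{7}$$

*Proof.* Since $|h_E|\le\lambda$ and $\lambda T=1/\lambda$,
$$|z_E(t')|\le3\lambda t\qquad\text{whenever }t'\le t\text{ and }t\ge T.\tag{8}$$

*Lower bound.* Let $3$ divide $m$. Then $[\tau_{m-1},\tau_m]$ is a phase of $r_3$. During it, $a_0,r_1,r_2$ have a common sign $\sigma$, and $r_3$ starts with sign $-\sigma$. Consider $t\in[\tau_m/4,\tau_m/2]$.

By Lemma 4.3, the spins $a_0,r_1,r_2$ have depth at least $\gamma(t-\tau_{m-1})/4\ge\gamma\tau_m/32$. Spin $r_3$ has depth at least $\gamma(\tau_m-w-t)/4\ge\gamma\tau_m/32$, because its depth is still positive at time $\tau_m-w$. Since time $\tau_{m-2}$, the damper has had $\sigma h_E\ge\lambda/2$. Thus
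$$\sigma z_E(t)\ge\lambda(t-\tau_{m-2})/4-3\lambda\tau_{m-2}\ge\lambda\tau_m/32=:D.$$

The field of $r_1$ is
$$h_{r_1}=7\gamma s_{a_0}+(K+6\gamma)s_{r_2}-Ks_{r_3}+\lambda s_E,$$
and the moduli of its coefficients sum to $1$. Hence $\sigma h_{r_1}\ge1-2e^{-2D}$. By Lemma 3.2(c), $r_1$ gains at least $\lambda\tau_m^2/160$ on this interval. It loses at most $2w$ before its next phase, and at most $4\gamma$ per step during that phase. This proves (6).

*Upper bound.* A counter spin $u\ne r_1$ has $|h_u|\le1-\gamma$. For $t\ge T$, this gives
$$|z_u(t)|\le1/\gamma+t\log(1/\gamma)\le t/\gamma.$$
For $r_1$ we have
$$1-|h_{r_1}|\ge\lambda(1-|s_E|)\ge\lambda e^{-2|z_E|}.$$
By (8), each of its steps before time $t\ge T$ has size at most $\log(1/\lambda)+6\lambda t\le7\lambda t$. Thus $|z_{r_1}(t)|\le8\lambda t^2$.

Phase $k$ lasts at most $4(D_k+Z)/\gamma+1$ steps. It follows that
$$t_k\le\rho^{-7}t_{k-1}\quad(u_k\ne r_1),\qquad t_k\le\rho^{-7}\lambda t_{k-1}^2\quad(u_k=r_1).$$
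Between $\tau_m$ and $\tau_{m+3}$ there are at most $7n$ phases, and exactly one belongs to $r_1$. Therefore $\tau_{m+3}\le\lambda\rho^{-98n}\tau_m^2\le\rho^{10}\tau_m^2$. $\square$

Put $t_*=\tau_{M-2}$. Inequality (6) says that $\lambda\tau_{m+1}\ge(\lambda\tau_m)^2$. We apply it $3^n-1$ times, starting from $\lambda\tau_3\ge4$, and obtain
$$t_*\ge2^{2^{3^n}}.\tag{9}$$

### 4.5 Keeping the gap constant

**Proposition 4.5.** *From a good start, at every time $t$ with*
$$2^{6000n^2}\le t\le2^{2^{3^n}},$$
*some watcher has $z_Y\ge10$ and $h_Y\le-0.48$.*

*Proof.* A *rest* of the leader $r_i$, $i\in\{2,3\}$, is a pair $(p,q)$ of consecutive terms of $\tau_0,\tau_i,\tau_{i+3},\dots$. On $[p,q-w]$, the leader has depth at least $Z$ on one side $\sigma$. These sides alternate between rests. By Lemma 4.3(c) and (7),
$$p/\rho\le q\le\rho^{10}p^2.\tag{10}$$
Call $[90p,q-w]$ the *settled part* of the rest. The last rest of each leader has $q-w>t_*$.

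Fix a watcher. We prove by induction on time that
$$z_Y(t)\ge10+t/4\qquad(t\le t_*).\tag{11}$$
Lemma 4.2(c) covers $t\le T$.

As long as (11) holds, each follower has $|h_X|\le5\omega+e^{-20-t/2}$. Thus $|z_X(t)|\le11\omega t$ for $t\ge T$. On $[p,q-w]$ we also have $\varsigma\sigma h_X\ge\omega/2$. On the settled part this yields
$$\varsigma\sigma z_X(t)\ge\omega(t-p)/4-11\omega p\ge\omega t/8.\tag{12}$$

Call a rest *charging* if $\varsigma\sigma=1$. On its settled part $h_Y\ge\frac12$, so (11) is preserved. On $[q/4,q/2]$, Lemma 3.2(c) applies to $Y$ with $D=\omega q/32$. Hence
$$z_Y(q-w)\ge\omega q^2/160.$$

The next charging rest starts at a time $q'\le\rho^{10}q^2$, by (10). Until its settled part begins, at time $90q'$, the watcher loses at most $2$ per step. Its depth stays at least
$$\omega q^2/160-180q'\ge10+90q'/4,$$
so (11) is preserved. The same estimate applies when $q'$ is the end of the last rest.

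The first charging rest starts at a time $p\le\tau_3\le\rho^9T^2$. On $[T,90p]$, we argue in the same way from $z_Y(T)\ge\omega T^2/2$. This proves (11).

Now let $90t_0\le t\le t_*$. Then $t$ lies in a settled part for $r_i$ unless $t\in(\tau_m-w,90\tau_m)$ for some $m\ge2$ with $m\equiv i\pmod3$. These windows are pairwise disjoint by Lemma 4.3(c). So $t$ lies in a settled part for at least one leader.

Choose the watcher of that leader with $\varsigma\sigma=-1$. By (12), both its followers have $\bar x_X\ge0.99$, so $h_Y\le-0.48$. By (11), $z_Y\ge10$. The proposition follows from (9) and $90t_0\le2^{6000n^2}$. $\square$

## 5 Main Results

Call $f$ *multi-affine* if it is affine in each block separately.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. For every $n\ge1$ and $\delta\in(0,\frac12]$, there are $L\le Cn\log(1/\delta)$ and a multi-affine quadratic $f$ on $(\Delta^2)^L$ such that:*

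- *(a) $\Lambda(f)=1$, and $f$ has $O(L)$ nonzero rational coefficients of $O(n^2)$ bits each.*
- *(b) If RGD starts uniformly on $\mathcal F_{\rm smooth}$, or uniformly on $\mathcal F_{\rm simplex}$, then with probability at least $1-\delta$,*
$$\operatorname{gap}(v(t))\ge\tfrac15\qquad\text{for all }0\le t\le2^{2^{3^n}}.$$

*Proof.* Under either distribution the spins are independent, and $\Pr(|z_u(0)|>y)\le2e^{-y}$. A good start confines only twenty spins to $[10,11]$. Its probability is therefore at least an absolute constant $p_0>0$, whatever the size of the counter.

Let $I\ge2$ be minimal with $2^I\ge n$. For $i=2,\dots,I$, take
$$m_i=\bigl\lceil\bigl(I-i+1+\log(2/\delta)\bigr)/p_0\bigr\rceil$$
copies of $\Phi_{2^i}$ on disjoint sets of spins. The probability that some size has no good copy is at most $\sum_ie^{-p_0m_i}\le\delta/2$.

Since $2^{3^k}\ge6000(2k)^2$ for $k\ge4$, the intervals of Proposition 4.5 for successive sizes overlap. Together they cover $[T_1,2^{2^{3^n}}]$, where $T_1=2^{96000}$.

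To cover $[0,T_1]$, add isolated spins, each with the term $-s_u/2$. Such a spin loses at most $1$ per step. It starts with $z_u\ge10+T_1$ with an absolute probability $p_1>0$. Among $\lceil\log(2/\delta)/p_1\rceil$ of them, one does so with probability at least $1-\delta/2$.

Let $\Phi$ be the sum of all these functions, and let $f=-\Phi/4$. The number of spins is $O\bigl(\log(1/\delta)+\sum_im_i2^i\bigr)=O(n\log(1/\delta))$, and (a) holds. The summands evolve independently under (1). With probability at least $1-\delta$, at every time in the stated range some spin has $z_u\ge10$ and $h_u\le-0.48$. Now (3) gives (b). $\square$

*Remark.* Over the same period, the Riemannian Hessian has a diagonal entry $h_us_u\le-2/5$. The iterates are thus not approximate second-order KKT points of $(P_{\rm smooth})$ either.

For the upper bound we first control the length of the trajectory. The method is comparison with a curve of points of smallest gradient. It is due to D'Acunto and Kurdyka [12]; see also [13].

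**Lemma 5.2.** *If $f$ is a polynomial of degree at most $d\ge1$ and $\Lambda(f)\le1$, then $\sum_{t\ge0}\|G(t)\|\le(32d)^N$.*

*Proof.* For $r$ in the range of $F$, let $g(r)$ be the minimum of $\|\operatorname{grad}F\|$ on $\{F=r\}$. Along the geodesic of Lemma 2.1, the gradient norm is at most $2\|G\|$. Every value in $[F(\theta^+),F(\theta)]$ is attained there, so $g\le2\|G\|$ on this interval. By (2),
$$\sum_t\|G(t)\|\le\frac92\int\frac{dr}{g(r)}.$$

On $\mathcal F_{\rm smooth}$, the function $P=\|\operatorname{grad}F\|^2=\sum_l\bigl(\|\nabla_lF\|^2-(\theta_l^T\nabla_lF)^2\bigr)$ is a polynomial of degree at most $4d$. For $y\in\mathbb R^N$, let $\Gamma_y\subset\mathcal F_{\rm smooth}\times\mathbb R^{L+1}$ be the set of $(\theta,\nu)$ with
$$\nu_0\nabla_lF+\nu_l\theta_l-\nabla_lP=y_l,\qquad l=1,\dots,L.$$
The left sides define a map from a manifold of dimension $N+1$ to $\mathbb R^N$. By Sard's theorem, almost every $y$ is a regular value. For such $y$, the set $\Gamma_y$ is a smooth curve.

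Fix a coordinate of $\theta$ and a regular value of that coordinate on $\Gamma_y$. The points of $\Gamma_y$ with this value are nondegenerate solutions of a square polynomial system. By Bézout's theorem there are at most $(4d)^N2^L$ of them. Integrating over values in $[-1,1]$ and summing over coordinates gives
$$\int_{\Gamma_y}\|d\theta\|\le2N(4d)^N2^L.$$

For each regular value $r$ of $F$ in its range, minimize $P+y^T\theta$ on $\{F=r\}$. The minimizer and its Lagrange multipliers give a point of $\Gamma_y$ with $P\le g(r)^2+2\sqrt L\|y\|$. Since $|dF|\le\sqrt P\,\|d\theta\|$, the area formula yields
$$\int\frac{dr}{\sqrt{g(r)^2+2\sqrt L\|y\|}}\le2N(4d)^N2^L.$$
Let $y\to0$ through regular values and apply Fatou's lemma. Finally, $9N(4d)^N2^L\le(32d)^N$ because $L\le N/2$. $\square$

**Theorem 5.3.** *Let $f$ be a polynomial of degree at most $d\ge1$ with $\Lambda(f)\le1$. Suppose every coordinate of $v(0)$ is at least $e^{-D_0}$. For $\varepsilon\in(0,\frac12]$, put $m_*=\lceil2dN(32d)^N/\varepsilon\rceil$.*

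- *(a) If $f$ is multi-affine, then $\operatorname{gap}(v(t))<\varepsilon$ for some $t\le\bigl(5L(D_0+2)/\varepsilon\bigr)^{2^{m_*}}$.*
- *(b) If $\Lambda(f)\le1-\kappa$ with $\kappa\in(0,1]$, then $\operatorname{gap}(v(t))<\varepsilon$ for some $t\le(D_0+2)\bigl(3/(\kappa\varepsilon)\bigr)^{m_*}$.*

*Proof.* We first find a function $D(t)$ such that
$$\beta_l^i(v(t))<0\ \Longrightarrow\ v_l^i(t)\ge e^{-D(t)}.$$
Write $\pi=1-2\beta_l^i$. By Lemma 2.1 and (1), we have $\pi\in[0,2]$ and $(v_l^i)^+\ge v_l^i\pi^2/2$. Moreover, no coordinate grows by more than a factor $4$ in one step.

In case (b), $\pi\ge\kappa$, so we may take $D(t)=D_0+t\log(2/\kappa^2)$.

In case (a), $\pi$ is multi-affine and nonnegative. Interpolating its vertex values writes it as a nonnegative combination of the monomials $v_1^{i_1}\cdots v_L^{i_L}$. It therefore grows by at most a factor $4^L$ per step. If $\beta_l^i(v(t))<0$, then $\pi(v(t))>1$, so $\pi\ge4^{-Lt}$ at all earlier times. We may thus take $D(t)=D_0+4Lt^2$.

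Next we divide time into epochs, as in the analysis of lazy dynamics in [9]. Along a great circle in one block, $\beta_l^i$ is a trigonometric polynomial of degree at most $2d$ and modulus at most $\frac12$. By Bernstein's inequality its derivative has modulus at most $d$. One RGD step therefore changes $\beta_l^i$ by at most $dN\|G\|$.

Suppose $\beta_l^i(v(t))\le-\varepsilon$, and let $k(t)=\lfloor(D(t)+1)/\varepsilon\rfloor+1$. We claim that
$$\sum_{t'=t}^{t+k(t)-1}\|G(t')\|>\frac{\varepsilon}{2dN}.$$
Otherwise $\beta_l^i\le-\varepsilon/2$ throughout these steps. By (1), each step then increases $\log v_l^i$ by at least $\varepsilon-\|G\|$. At the end we would have $\log v_l^i\ge-D(t)+k(t)\varepsilon-1>0$, which is impossible.

Define $T_0=0$ and $T_{j+1}=T_j+k(T_j)$. By the claim and Lemma 5.2, the gap is below $\varepsilon$ at one of $T_0,\dots,T_{m_*}$. The numbers $y_j=T_j+D_0+2$ satisfy
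$$y_{j+1}\le\frac{5L}{\varepsilon}y_j^2\ \text{ in case (a)},\qquad y_{j+1}\le\frac{3}{\kappa\varepsilon}y_j\ \text{ in case (b)}.$$
Iterating these inequalities proves the theorem. $\square$

**Corollary 5.4.** *Consider multi-affine quadratics on $(\Delta^2)^L$ with $\Lambda(f)=1$, and uniform initialization. With step size $1$, the worst-case median time for RGD to reach $\operatorname{gap}<\frac15$ is*
$$2^{2^{2^{\Theta(L)}}}.$$
*With any fixed step size in $(0,1)$, it is at most $2^{2^{O(L)}}$.*

*Proof.* For the lower bound, use Theorem 5.1 with $\delta=\frac14$ and pad with unused blocks. For the upper bounds, $D_0=O(\log L)$ with probability at least $\frac34$. Apply Theorem 5.3 to $\alpha f$, where $\alpha$ is the step size, with $d=2$, $N=2L$ and $\varepsilon=\alpha/5$. $\square$

## 6 Applications

### 6.1 Application 1: RGD versus PGD with Backtracking

**Proposition 6.1.** *Run Algorithm 1 (RGD) and Algorithm 3 (PGD) of [1] on the instance of Theorem 5.1, with initial step $\eta=1$ and Armijo constant $c\le4/9$. Neither algorithm backtracks. RGD satisfies the lower bound of Theorem 5.1. From every start, PGD reaches $\operatorname{gap}<\varepsilon$ within $3L/\varepsilon^2$ iterations.*

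*Proof.* The claim for RGD follows from (2).

Let $p$ be the PGD displacement. Projection gives $\nabla f^Tp\le-\|p\|^2$. By admissibility,
$$f(v+p)-f(v)\le\nabla f^Tp+\tfrac14\|p\|^2\le\tfrac34\nabla f^Tp\le-\tfrac34\|p\|^2.$$
So the step is accepted. For each block and each $y\in\Delta^2$, the projection inequality also gives
$$\nabla_{v_l}f^T(v_l-y)\le\bigl(\|\nabla_{v_l}f\|+\sqrt2\bigr)\|p_l\|\le2\|p\|.$$
While the gap is at least $\varepsilon$, each step thus lowers $f$ by at least $3\varepsilon^2/16$. The range of $f$ has length at most $L/2$. $\square$

For any other initial step $\eta$, the same conclusions hold for $f/\eta$, with all gaps divided by $\eta$.

### 6.2 Application 2: The Smallest Entry of a Low-Rank Tensor

One of the problems motivating [1] is to find the smallest entry of a low-rank tensor by minimizing its multilinear extension over a product of simplices [14]. Each term $s_u$ or $s_us_{u'}$ is the multilinear extension of a rank-one tensor. The objective of Theorem 5.1 therefore comes from a $2\times\dots\times2$ tensor of order $L$ and rank $O(L)$.

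For multi-affine $f$, replacing one block by its best vertex lowers $f$ by exactly the gap of that block. Hence, on these tensors, the objective value of RGD stays at least $1/5$ above the smallest entry for triply exponentially many iterations.

## 7 Conclusion

The KKT correspondence of [1] does not yield an efficient worst-case guarantee for RGD. On multi-affine quadratic programs over $(\Delta^2)^L$, RGD with the standard step has triply exponential complexity at constant accuracy, whereas PGD reaches that accuracy on our instances in linearly many iterations.

The lower bound is asymptotic, has very large constants, and assumes exact arithmetic. It also depends on the step size, as Theorem 5.3(b) shows it must. We do not treat the Barzilai–Borwein variant, or the particular Kullback–Leibler and registration objectives of [1].
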